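# Which Opinions Does Individual Rationality Favour? Random Proxy Profiles in Liquid Democracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies liquid democracy with default values on logically interdependent issues. It asks what a large electorate decides when all individually rational proxy profiles are equally likely. For every fixed integrity constraint, it determines up to a constant factor the probability that a given opinion wins or ties on every issue. For agendas with at most five issues, for renamable Horn constraints and for preference orders, the outcome is, with probability tending to one, a consistent opinion of least *fractional block sensitivity*. The bound of five is sharp: with six issues, both collective inconsistency and universal abstention can persist. The same measure governs, for every constraint, the stationary outcome of asynchronous vote copying from random trustees with rare errors.

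## 1 Introduction

In liquid democracy [2] a voter may hand each issue to a different trustee, who may pass it on. Her ballot is then assembled from the opinions of several people, and it may be inconsistent if the issues are logically related. Christoff and Grossi [4] therefore restrict attention to *individually rational* proxy profiles when they embed liquid democracy into binary aggregation. They also study random profiles. Under impartial culture, delegation cycles make everybody abstain on a given issue with probability tending to $1/e^2$. This probability tends to $0$ if cycles are resolved by a vote among default values. Both calculations assume logically independent issues, where individual rationality is vacuous.

What does a random individually rational proxy profile look like when the issues are not independent? In direct voting the analogous question is easy, since ballots remain independent after conditioning on their consistency. With delegation, the conditioning largely determines the outcome. Consider the constraint $r\leftrightarrow(p\wedge q)$ of the doctrinal paradox. Direct majority voting with uniformly random consistent ballots is inconsistent with probability tending to $1/4$. We show that a uniformly random individually rational proxy profile with default values avoids the paradox with probability tending to $1$, and that it does so by rejecting all three issues. The opinions favoured in this way are singled out by a measure from Boolean function complexity.

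**Context.** Inconsistent delegated ballots have mainly been studied as something to detect or repair, for instance in [3] for preference orders and in [5] for general constraints. The likelihood of inconsistent majorities in direct voting was studied by List [11]. Liu and Xia [12] showed that, for premise–conclusion agendas and independent ballots with strictly positive distributions, it is $0$, exponentially small, $\Theta(n^{-1/2})$ or $\Theta(1)$. We know of no counterpart of these results for delegated ballots.

Fractional block sensitivity is due to Tal [15] and to Gilmer, Saks and Srinivasan [7], and is equivalent up to constants to Aaronson's randomized certificate complexity [1]. Reading a power and a logarithmic factor off a linear program is the idea of the Newton polyhedron method [16], of which we use a discrete version.

Copying each issue from a different person also resembles genetic recombination. Livnat et al. [13] showed that recombination under weak selection breeds satisfying assignments. Klug, Park and Krug [10] showed that recombination favours genotypes that tolerate mutations, analytically for threshold landscapes and by simulation for others. The form of the stationary law used in Section 4.3 is known from Poulton, Altenberg and Watkins [14]. Our addition there is to identify, for an arbitrary constraint, the quantity that this law minimizes.

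**Outline.** Section 2 recalls the model and introduces fractional certificates. Section 3 computes the likelihood of each outcome for every constraint. Section 4 shows that individual rationality brings collective rationality, with high probability, for three classes of constraints (Section 4.1), and that this can fail with six issues (Section 4.2). It then derives the same measure from a vote-copying process (Section 4.3). Section 5 concludes. Proofs are in the appendix.

## 2 Liquid Democracy under Integrity Constraints

### 2.1 Opinions and Proxy Profiles

We follow [4]. Fix a set $\mathbf P$ of $m\ge1$ issues and a satisfiable constraint $\gamma$, with set of models $\mathcal M\subseteq\{0,1\}^{\mathbf P}$. The voters are $N=\{1,\dots,n\}$. Limits are taken as $n\to\infty$, and all constants may depend on $\mathbf P$ and $\gamma$.

An *opinion* is a function $z:\mathbf P\to\{0,1,\ast\}$, where $\ast$ denotes abstention. It is *rational* if it is consistent and closed. That is, $z$ extends to a model, and whenever $z(p)=\ast$ both values of $p$ occur among the models extending $z$.

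In a *proxy profile with default*, each voter names, for each issue, a default value in $\{0,1\}$ and a trustee in $N$, possibly herself. Following trustees on issue $p$ leads each voter to a cycle, possibly a loop. Her *effective opinion* on $p$ is the majority of the default values on that cycle, or $\ast$ if they are tied. This is the translation $t'$ of [4].

Let $n_{p,v}$ be the number of voters whose effective opinion on $p$ is $v$. We call these numbers the *tally*. The *collective opinion* on $p$ is $1$ if $n_{p,1}>n_{p,0}$, it is $0$ if $n_{p,0}>n_{p,1}$, and it is $\ast$ otherwise. Thus each cycle is weighted by the number of voters who reach it. Issue $p$ is *void* if $n_{p,\ast}=n$.

A profile is *individually rational* if every voter's effective opinion is rational. We write $\mathsf{IR}$ for this event. As in [4], no constraint is placed on the default values themselves.

### 2.2 Impartial Culture

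We write $\Pr$ for the uniform distribution on proxy profiles with default. So $\Pr[\,\cdot\mid\mathsf{IR}]$ is impartial culture on the individually rational ones.

We concentrate on default values because the question has a short answer without them. In that model each voter either votes or names another voter, and she abstains if her delegations never reach someone who votes.

**Proposition 1.** *Suppose that $\gamma$ entails no literal. Let $j(p)$ be the number of literals among $p,\neg p$ which, together with $\gamma$, entail no literal on another issue. For a uniformly random individually rational proxy profile without default values, the probability that $p$ is void tends to $e^{-j(p)}$.*

The reason is that, without default values, the number of represented voters stays bounded in probability. For $\gamma=\top$ one recovers $1/e^2$.

### 2.3 Properties of Constraints

**Definition 1 (Fractional certificates).** A *fractional certificate* for $\omega\in\{0,1\}^{\mathbf P}$ is a vector $b\in\mathbb R_{\ge0}^{\mathbf P}$ such that
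$$\sum_{p:\,y(p)\neq\omega(p)}b_p\ge1\qquad\text{for every }y\in\{0,1\}^{\mathbf P}\setminus\mathcal M .$$
For $\omega\in\mathcal M$, let $f(\omega)$ be the least value of $\sum_pb_p$, and let $d(\omega)$ be the dimension of the polytope of certificates attaining it. A non-model has no certificate, and we set $f(\omega)=\infty$. Put
$$f^\star=\min_\omega f(\omega),\qquad d^\star=\max\{d(\omega)\mid f(\omega)=f^\star\}.$$
A model is *favoured* if $f(\omega)=f^\star$ and $d(\omega)=d^\star$.

By linear programming duality, $f(\omega)$ is the fractional block sensitivity of $\gamma$ at $\omega$ [7, 15]. If some consistent set of $k$ literals entails $\gamma$, then $f^\star\le k$. In particular $f^\star\le m$.

**Example 1.** Let $\gamma$ be $r\leftrightarrow(p\wedge q)$, and list values in the order $p,q,r$. At $000$ the conditions are $b_r\ge1$ and $b_p+b_q\ge1$, so $(f,d)=(2,1)$. At $100$ and $010$ we get $(2,0)$, and at $111$ we get $(3,0)$. Only $000$ is favoured.

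**Example 2.** Let $\gamma$ say that at most $k$ of $m$ projects are funded, where $1\le k\le m-2$. At a model funding $j$ projects, every set of $k+1-j$ unfunded projects needs weight at least $1$. So $f=(m-j)/(k+1-j)$, which increases strictly with $j$. Only the empty budget is favoured.

**Example 3.** The *preference constraint* says that the $\binom k2$ pairwise comparisons of $k\ge3$ alternatives form a linear order. By symmetry all models are favoured. Reversing a non-adjacent pair creates a cycle, and so does reversing two consecutive adjacent pairs. Reversing disjoint adjacent pairs does not. So $b$ is a certificate exactly when it gives weight at least $1$ to each non-adjacent pair, and total weight at least $1$ to any two consecutive adjacent pairs. Hence
$$f^\star=\binom{k-1}2+\Big\lfloor \frac{k-1}2\Big\rfloor=\binom k2-\Big\lfloor \frac k2\Big\rfloor .$$

Finally, $\gamma$ is *renamable Horn* if, after exchanging $0$ and $1$ on some issues, $\mathcal M$ is closed under coordinatewise minimum. This covers Examples 1 and 2. It also covers the simple agendas of [4], which are defined by clauses of at most two literals: rename so that some model becomes $0\cdots0$.

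## 3 Random Rational Profiles

### 3.1 Tallies

We first need the distribution of the tally on one issue.

**Lemma 1.** *The event $n_{p,\ast}=1$ is impossible. Uniformly over non-negative integers $a+b+c=n$ with $c\ne1$,*
$$\Pr[(n_{p,0},n_{p,1},n_{p,\ast})=(a,b,c)]=\Theta\!\left(\frac{n^{1/2}}{(a+1)^{3/4}(b+1)^{3/4}(c+1)^{5/4}}\right).$$

In particular, an issue is void with probability $\Theta(n^{-3/4})$, which supplies the rate in [4, Proposition 3]. Unanimous acceptance has probability $\Theta(n^{-1/4})$. Lopsided tallies are therefore only polynomially unlikely, whereas in direct voting they are exponentially unlikely.

Given the tally, the expected number of voters with effective opinion $z$ is
$$\mu(z)=n\prod_{p\in\mathbf P}\frac{n_{p,z(p)}}n .$$

**Lemma 2.** *For every tally of positive probability, $\Pr[\mathsf{IR}\mid\text{tally}]$ is at least $1-\sum_{z\text{ irrational}}\mu(z)$, and it is at most $e^{-\mu(z)}$ for each irrational $z$.*

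### 3.2 The Likelihood of an Outcome

**Definition 2 (Types).** Let $\omega\in\{0,1\}^{\mathbf P}$ and $K\subseteq\mathbf P$. A profile, or its tally, has *type* $(\omega,K)$ if
$$n_{p,\omega(p)}\ge n_{p,1-\omega(p)}\ \text{ for all }p,\qquad K=\{p\mid n_{p,\ast}>n_{p,\omega(p)}\}.$$
We write $\omega^K$ for $\omega$ with its values on $K$ replaced by $\ast$.

That is, $\omega$ extends the collective opinion, and $K$ is the set of issues on which the abstainers are the largest group. Every profile has a type, which is unique unless some issue is tied.

Think of $n_{p,v}$ as roughly $n^{1-a(p,v)}$. Lemma 1 then assigns a cost to the exponents $a$, and Lemma 2 says which exponents are compatible with individual rationality. This leads to a linear program.

**Definition 3.** Let $Q(\omega,K)$ be the set of $a\in[0,1]^{\mathbf P\times\{0,1,\ast\}}$ such that
$$a(p,\omega^K(p))=0\quad\text{and}\quad a(p,\omega(p))\le a(p,1-\omega(p))\qquad\text{for all }p,\tag{1}$$
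$$\sum_pa(p,z(p))\ge1\qquad\text{for all irrational opinions }z.\tag{2}$$
Let $\lambda(\omega,K)$ be the minimum over $Q(\omega,K)$ of
$$\operatorname{cost}(a)=\sum_p\big(a(p,0)+a(p,1)+1-a(p,\ast)\big),$$
and let $\delta(\omega,K)$ be the dimension of the set of minimizers.

The program is feasible exactly when $\omega^K$ is rational. In that case one may set to $1$ every coordinate that (1) does not set to $0$.

**Theorem 1.** *Let $\gamma$ be any satisfiable constraint. If $\omega^K$ is rational, then*
$$\Pr[\mathsf{IR}\text{ and type }(\omega,K)]=\Theta\!\left(n^{-\lambda(\omega,K)/4}(\log n)^{\delta(\omega,K)}\right).$$
*If moreover $K=\emptyset$, the profiles with a tied issue form an $O(1/n)$ fraction of this event. If $\omega^K$ is irrational, the probability is at most $\exp(-3^{-m}n)$.*

Summing over the finitely many types gives the order of $\Pr[\mathsf{IR}]$. It also gives the order of the conditional probability that $\omega$ wins or ties on every issue, whenever some $\omega^K$ is rational. If no $\omega^K$ is rational, then $\omega$ contradicts a literal entailed by $\gamma$, as one sees by taking for $K$ all issues that $\gamma$ leaves open. That conditional probability is then $0$.

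## 4 Consequences and Extensions

### 4.1 From Individual to Collective Rationality

An electorate can be individually rational because its members largely agree, or because many of them abstain. The next lemma compares the costs of the two.

**Lemma 3.** *Suppose that $\omega^K$ is rational.*

1. *If $K=\emptyset$, then $\lambda(\omega,K)=f(\omega)$ and $\delta(\omega,K)=d(\omega)$.*
2. *If $K\ne\emptyset$, then $\lambda(\omega,K)\ge\min\{6,f(\omega)+1\}$. If in addition $f(\omega)>5$ and $\lambda(\omega,K)=6$, then $\delta(\omega,K)=0$.*
3. *If $K\neq\emptyset$ and $\gamma$ is renamable Horn or a preference constraint, then $\lambda(\omega,K)\ge f^\star+1$.*

We can now say which opinions individual rationality favours.

**Theorem 2.** *Suppose that $f^\star<6$ (for instance, that $m\le5$), or that $\gamma$ is renamable Horn, or that $\gamma$ is a preference constraint. Then:*

1. *$\Pr[\mathsf{IR}]=\Theta\big(n^{-f^\star/4}(\log n)^{d^\star}\big)$.*
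2. *Given $\mathsf{IR}$, the collective opinion is a favoured model with probability tending to $1$.*
3. *For every model $\omega$ with $f(\omega)=f^\star$ or $f(\omega)<6$,*
$$\Pr[\text{the collective opinion is }\omega\mid\mathsf{IR}]=\Theta\!\left(n^{-(f(\omega)-f^\star)/4}(\log n)^{d(\omega)-d^\star}\right).$$

For these constraints, then, the outcomes of non-vanishing probability are exactly the favoured models. In particular, with probability tending to $1$, the majority is rational and no issue is void.

**Example 4.** In Example 1, given $\mathsf{IR}$, the outcomes $100$ and $010$ have probability $\Theta(1/\log n)$, and $111$ has probability $\Theta(n^{-1/4}/\log n)$. In Example 2 the electorate funds nothing with probability tending to $1$. In Example 3 the probability of a Condorcet cycle tends to $0$, for any fixed number of alternatives.

### 4.2 The Return of Abstention

The number six in Theorem 2 cannot be improved. The *parity constraint* says that an even number of issues is accepted. All its models have $f=m$ and $d=0$, and every opinion that abstains on at least two issues is rational.

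**Theorem 3.**

1. *For every satisfiable $\gamma$, the probability that $\mathsf{IR}$ holds and the collective opinion is irrational is $O(n^{-3/2})$.*
2. *For the parity constraint on $m\ge6$ issues, $\Pr[\mathsf{IR}]=\Theta(n^{-3/2})$. Given $\mathsf{IR}$, the collective opinion is inconsistent with probability $\Omega(1)$, and each issue is void with probability $\Omega(1)$.*

Default values were introduced in [4] to make void issues asymptotically negligible. On individually rational profiles they achieve this for every constraint on at most five issues, but not for every constraint on six.

### 4.3 Vote Copying with Errors

One may suspect that the role of $f$ is an artifact of conditioning on a rare event. However, it also arises when voters keep themselves consistent. In the individually rational Boolean DeGroot processes of [4], a voter copies her trustees only if the result satisfies $\gamma$. We consider an asynchronous variant with changing trustees and occasional errors.

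**Definition 4 (Noisy vote copying).** Let $n\ge2$ and $0<\varepsilon<1/2$. Each voter holds a model of $\gamma$. At each step a voter $i$ is drawn uniformly. Independently for each issue, she draws a trustee uniformly from $N\setminus\{i\}$ and reads that trustee's value, misreading it with probability $\varepsilon$. She adopts the resulting opinion if it is a model, and keeps her own otherwise.

This chain on $\mathcal M^N$ is irreducible and aperiodic. Let $\pi$ be its stationary distribution, and let $E_\omega$ be the event that $\omega$ extends the issue-wise majority opinion.

**Theorem 4.** *For every satisfiable $\gamma$ there is a constant $C$ with the following property. Let $n\ge2$, let $0<\varepsilon\le2^{-m-2}$, and put $\beta=n\varepsilon\ln(1/\varepsilon)$.*

1. *If $\omega\in\mathcal M$, then*
$$\big|\ln\pi(E_\omega)+\beta\,(f(\omega)-f^\star)\big|\le C\big(1+n\varepsilon+\ln(1+\beta)\big).$$
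*The same holds for the event that the majority opinion equals $\omega$.*
2. *If $\omega\notin\mathcal M$, then $\pi(E_\omega)\le\exp\big(-n/C+C(1+\beta)\big)$.*

When $\varepsilon\to0$ and $\beta\to\infty$, the error term in the first claim is $o(\beta)$. To leading exponential order, the outcome then follows a Gibbs distribution whose energy is fractional block sensitivity. For every sufficiently small fixed $\varepsilon$, with probability $1-e^{-\Omega(n)}$, all completions of the majority opinion are models minimizing $f$. Copying and errors treat acceptance and rejection alike, so this bias comes from the consistency check.

## 5 Conclusions

We have extended the probabilistic analysis of delegable proxy to arbitrary integrity constraints (Theorem 1). For small agendas, renamable Horn constraints and preference orders, conditioning on individual rationality removes majority paradoxes asymptotically and selects opinions of least fractional block sensitivity (Theorem 2). From six issues on, it can bring back universal abstention (Theorem 3). Noisy vote copying is governed by the same measure (Theorem 4).

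These results describe a bias of the procedure under symmetric inputs, and are not forecasts of real elections. Requiring the default values themselves to be consistent gives a different distribution, which we have not treated. Theorem 4 concerns the stationary distribution and gives no bound on the time needed to approach it. Whether it has an analogue on a fixed delegation graph remains open.

## Proofs

Below, $c$ and $C$ denote positive constants that may change from line to line, except where $c$ is explicitly a number of voters. We use standard facts about the tree function $T(w)=\sum_{k\ge1}k^{k-1}w^k/k!$ from [6]. It satisfies $T=we^T$ and $T(1/e)=1$. It is analytic in the slit disc $D=\{|w|<1\}\setminus[1/e,1)$, and $1-T\sim\sqrt2\,(1-ew)^{1/2}$ as $w\to1/e$ in $D$.

**Proof of Proposition 1.** Fix an issue. The voters who effectively reject it form a rooted forest, and so do those who accept it. The remaining voters delegate among themselves without loops. By Cayley's formula, the tally $(a,b,c)$ has probability
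$$\frac{n!}{a!\,b!\,c!}\cdot\frac{(a+1)^{a-1}(b+1)^{b-1}(c-1)^c}{(n+1)^n}.$$
For fixed $a,b$ this tends to $q_aq_b$, where $q_a=(a+1)^{a-1}e^{-a-1}/a!$. We have $\sum_aq_a=T(1/e)=1$. So the $2m$ numbers $n_{p,0},n_{p,1}$ converge jointly to independent finite random variables, each equal to $0$ with probability $1/e$.

Given their sizes, the sets of represented voters on different issues are independent and uniform. They are therefore disjoint with probability tending to $1$. In that case, individual rationality holds exactly when nobody holds a literal that entails a literal on another issue. Its probability thus tends to $\prod_pe^{j(p)-2}$. Requiring also that $p$ be void multiplies the limit by $e^{-j(p)}$. ∎

**Proof of Lemma 1.** Connected delegation graphs with a cycle of length $k$ have exponential generating function $T^k/k$. Such a cycle is tied with probability $\tau_k$, where $\tau_k=2^{-k}\binom k{k/2}$ for even $k$ and $\tau_k=0$ for odd $k$. It accepts with probability $(1-\tau_k)/2$, and rejects with the same probability. The weighted generating functions for sets of tied components and for sets of accepting (or rejecting) components are therefore
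$$H=\exp\sum_{k\ge1}\frac{\tau_kT^k}k=\frac2{1+\sqrt{1-T^2}},\qquad U=\big((1-T)H\big)^{-1/2}=\frac12\left(1+\frac{\sqrt{1+T}}{\sqrt{1-T}}\right).$$
The first identity follows by integration from $\sum_{k\ge1}\tau_kt^k=(1-t^2)^{-1/2}-1$. The required probability is
$$\frac{n!}{n^n}\,[w^a]U\cdot[w^b]U\cdot[w^c]H.\tag{3}$$

On $D$, the function $T$ takes no real value of modulus at least $1$. Indeed, $T\le-1$ would give $w=Te^{-T}\le-e$, and $T\ge1$ would give $w\in(0,1/e)$, where $T<1$. So $U$ and $H$ are analytic in $D$. As $w\to1/e$,
$$U\sim2^{-3/4}(1-ew)^{-1/4},\qquad H-2\sim-2^{7/4}(1-ew)^{1/4}.$$

The transfer theorem [6, Corollary VI.1] states that a function analytic in $D$ and asymptotic to $(1-ew)^{-\alpha}$, where $\alpha\notin\{0,-1,\dots\}$, has $k$-th coefficient asymptotic to $e^kk^{\alpha-1}/\Gamma(\alpha)$. By their combinatorial meaning, all coefficients of $U$ and $H$ are positive, except that $[w^1]H=0$. Hence
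$$[w^k]U=\Theta\big(e^k(k+1)^{-3/4}\big)\ \ (k\ge0),\qquad[w^k]H=\Theta\big(e^k(k+1)^{-5/4}\big)\ \ (k\ne1).$$
Substituting into (3) and using $n!\,e^n/n^n=\Theta(n^{1/2})$ proves the claim. ∎

**Proof of Lemma 2.** The lower bound is a union bound. For the upper bound, let $A_p$ be the set of voters whose effective opinion on $p$ is $z(p)$. Given the tally, these sets are independent and uniform among sets of their sizes. Put $\alpha_p=|A_p|/n$.

By Hoeffding [8, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. So for fixed $S\subseteq N$ and $0<s\le1$,
$$\mathbb E\,s^{|S\cap A_p|}\le\big(1-(1-s)\alpha_p\big)^{|S|}.$$
Applying this to one issue after another gives
$$\mathbb E\,s^{|\bigcap_pA_p|}\le\Big(1-(1-s)\prod_p\alpha_p\Big)^n .$$
Letting $s\to0$, the probability that nobody holds $z$ is at most $(1-\mu(z)/n)^n\le e^{-\mu(z)}$. ∎

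**Proof of Theorem 1.** Write $x=\omega^K$. Every tally of type $(\omega,K)$ has $n_{p,x(p)}\ge n/3$ for all $p$, so $\mu(x)\ge3^{-m}n$. If $x$ is irrational, Lemma 2 gives the claim.

Now let $x$ be rational. Write $Q,\lambda,\delta$ for the objects of Definition 3, and $F\subseteq Q$ for the set of minimizers. Put $L=\lfloor\log_2(n+1)\rfloor$. The *scale* of a tally of type $(\omega,K)$ is the integer vector $k$ given by
$$k(p,x(p))=0,\qquad k(p,v)=L-\lfloor\log_2(n_{p,v}+1)\rfloor\quad(v\neq x(p)).$$
Then $k/L$ has coordinates in $[0,1]$ and satisfies (1). Moreover $n_{p,v}+1=\Theta(2^{L-k(p,v)})$ for all $p,v$, and $n_{p,v}=0$ exactly when $k(p,v)=L$.

A tally is determined by its entries with $v\ne x(p)$. So the number of tallies of scale $k$ is at most
$$R(k)=\prod_p\prod_{v\ne x(p)}2^{L-k(p,v)}=\prod_p2^{2L-k(p,0)-k(p,1)-k(p,\ast)}.$$
By Lemma 1 and the independence of the issues, each of them has probability
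$$\Theta\big(2^{-L\operatorname{cost}(k/L)/4}/R(k)\big),\tag{4}$$
unless some $n_{p,\ast}$ equals $1$, in which case it has probability $0$.

*Upper bound.* Let $V=V(k)$ be the least non-negative number such that $\sum_pk(p,z(p))\ge L-V$ for all irrational $z$. If $V>0$, take $z$ attaining equality. Then $k(p,z(p))<L$ for all $p$, so each $n_{p,z(p)}$ is positive and of order $n2^{-k(p,z(p))}$. Hence $\mu(z)=\Omega(2^V)$. Put $\Delta=L(\operatorname{cost}(k/L)-\lambda)$. By (4) and Lemma 2, scale $k$ contributes at most
$$C\,2^{-\lambda L/4}\cdot2^{-\Delta/4}\exp(-c2^V).\tag{5}$$
After enlarging $C$, this also holds when $V=0$.

Hoffman's theorem [9] states that, for a fixed feasible system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. The point $k/L$ violates the inequalities defining $Q$ by at most $V/L$. Applying the theorem to $Q$, and then to $F=Q\cap\{\operatorname{cost}\le\lambda\}$, gives
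$$\Delta\ge-CV,\qquad\operatorname{dist}(k,LF)\le C\big(V+\max\{\Delta,0\}\big).$$
Together these yield $\Delta\ge c\operatorname{dist}(k,LF)-CV$. Since $2^{CV}\exp(-c2^V)$ is bounded, (5) is at most
$$C\,2^{-\lambda L/4}\,2^{-c\operatorname{dist}(k,LF)}.$$
The polytope $LF$ is covered by $O(L^\delta)$ unit balls, so $O(L^\delta(r+1)^{3m})$ integer points lie within distance $r$ of it. Summing over $k$ gives $O(2^{-\lambda L/4}L^\delta)$, as required.

*Lower bound.* Fix an integer $J$ with $2^J\ge4\cdot12^m$, and let $n$ be so large that $L\ge J$. For $a\in F$ define
$$k(p,x(p))=0,\qquad k(p,v)=\min\{L,\lceil La(p,v)\rceil+J\}\quad(v\ne x(p)).$$
Each coordinate of $k$ is within $J+1$ of that of $La$. So $\Omega(L^\delta)$ distinct vectors $k$ arise, and each has $L\operatorname{cost}(k/L)=\lambda L+O(1)$.

Fix such a $k$. There are $R(k)$ ways to choose the entries with $v\neq x(p)$ subject to
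$$2^{L-k(p,v)}\le n_{p,v}+1<2^{L-k(p,v)+1}.$$
In each of them $n_{p,v}\le4n2^{-k(p,v)}\le n/4$, so the remaining entry $n_{p,x(p)}$ is at least $n/2$. For $p\notin K$, at least half the choices have $n_{p,\ast}\ne1$. For $p\in K$, at least half have $n_{p,\omega(p)}\ge n_{p,1-\omega(p)}$, because $k(p,\omega(p))\le k(p,1-\omega(p))$. We thus obtain at least $2^{-m}R(k)$ tallies of type $(\omega,K)$ and scale $k$ to which (4) applies. Their total probability is $\Omega(2^{-\lambda L/4})$.

Take one of these tallies and an irrational $z$. If $k(p,z(p))=L$ for some $p$, then $\mu(z)=0$. Otherwise none of the coordinates $k(p,z(p))$ was truncated at $L$. Since $z\ne x$, condition (2) gives $\sum_pk(p,z(p))\ge L+J$, and so
$$\mu(z)\le n\,4^m2^{-L-J}\le2\cdot4^m2^{-J}\le\tfrac12\,3^{-m}.$$
By Lemma 2, $\mathsf{IR}$ has conditional probability at least $1/2$. Summing over $k$ gives $\Omega(2^{-\lambda L/4}L^\delta)$.

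*Ties.* Let $K=\emptyset$ and suppose that $p$ is tied. Then $n_{p,1-\omega(p)}\ge n/3$, so $k(p,1-\omega(p))=O(1)$. This entry is now determined by $n_{p,\ast}$, so only $O(R(k)/n)$ tallies of scale $k$ are tied on $p$. The upper bound therefore gains a factor $O(1/n)$. ∎

**Proof of Lemma 3.**

*Claim 1.* Raising $a(p,\ast)$ to $1$ preserves feasibility and lowers the cost, so every minimizer has $a(p,\ast)=1$ for all $p$. Condition (2) then holds for every $z$ with an abstention. For complete $z$, it says that $b_p=a(p,1-\omega(p))$ is a fractional certificate for $\omega$, and the cost is $\sum_pb_p$. Optimal certificates have entries at most $1$, so they correspond exactly to the minimizers.

*Claim 2.* Let $a\in Q(\omega,K)$ and $j=|K|$. Put $s_p=a(p,\omega(p))$, which is $0$ outside $K$, and $b_p=a(p,1-\omega(p))-s_p\ge0$. Then
$$\operatorname{cost}(a)=j+2\sum_ps_p+\sum_pb_p+\sum_{p\notin K}\big(1-a(p,\ast)\big).\tag{6}$$
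Choose $r\in K$ with $s_r$ largest, and let $\sigma=\sum_{p\ne r}s_p$.

Let $y$ be a non-model. Replacing $y(r)$ by $\ast$ gives an opinion with at most one extension to a model, and such an opinion is irrational. Since $a(r,\ast)=0$, condition (2) implies
$$\sigma+\sum_{p:\,y(p)\ne\omega(p)}b_p\ge1 .$$
So if $\sigma<1$, then $b/(1-\sigma)$ is a fractional certificate for $\omega$. In that case $f(\omega)$ is finite and $\sum_pb_p\ge(1-\sigma)f(\omega)$.

If $j=1$, then $\sigma=0$ and the cost is at least $1+f(\omega)$.

Let $j\ge2$. Then $s_r\ge\sigma/(j-1)$, so the cost is at least $j+\frac{2j}{j-1}\sigma+\sum_pb_p$. Observe that
$$g(j):=j+\frac{2j}{j-1}=6+\frac{(j-2)(j-3)}{j-1}\ge6 .$$
If $\sigma\ge1$, the cost is at least $g(j)\ge6$. If $\sigma<1$, it is at least
$$\sigma g(j)+(1-\sigma)(j+f(\omega))\ge6\sigma+(1-\sigma)(1+f(\omega)).$$
This proves the inequality.

Suppose now that $f(\omega)>5$ and the cost is $6$. The bounds above force $j\ge2$ and $\sigma=1$. They also force $s_p=1/(j-1)$ for all $p\in K$. By (6), $b=0$ and $a(p,\ast)=1$ outside $K$. This determines $a$, so $\delta(\omega,K)=0$.

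*Claim 3, renamable Horn constraints.* Our definitions are symmetric under renaming, so assume that $\mathcal M$ is closed under coordinatewise minimum. Let $z^\circ$ be $z$ with every $\ast$ replaced by $0$. If $z$ is rational, then $z^\circ$ is the minimum of the models extending $z$, and is therefore a model.

Given $a\in Q(\omega,K)$, put $a'(p,1)=a(p,1)$ and $a'(p,0)=\min\{a(p,0),a(p,\ast)\}$. The model $\omega'=(\omega^K)^\circ$ has $a'(p,\omega'(p))=0$ for all $p$. For a non-model $y$, choose $z$ with $z^\circ=y$ and $a(p,z(p))=a'(p,y(p))$ for all $p$. This $z$ is irrational, so $\sum_pa'(p,y(p))\ge1$. Hence $b_p=a'(p,1-\omega'(p))$ is a fractional certificate for $\omega'$, and
$$f^\star\le\sum_p\big(a(p,0)+a(p,1)\big)\le\operatorname{cost}(a)-|K|.$$

*Claim 3, preference constraints.* The rational opinions are the strict partial orders on the $k$ alternatives. Let $\prec$ be the partial order $\omega^K$, let $a\in Q(\omega,K)$, and let $c_p\ge0$ be the term of $\operatorname{cost}(a)$ belonging to the pair $p$.

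Call a comparable pair *reversible* if reversing it, and nothing else, gives a partial order. By transitivity before and after the reversal, the two members of a reversible pair stand in the same relation to every third alternative. Hence each alternative has at most one reversible partner above it and at most one below it. The reversible pairs thus form disjoint increasing paths, say with $j_1,j_2,\ldots\ge2$ vertices. We have three bounds:

- An incomparable pair has $c_p\ge1$, because $a(p,\ast)=0$.
- A comparable pair that is not reversible has $c_p\ge1$, by (2).
- Two consecutive pairs $p,q$ on a path have $c_p+c_q\ge1$, by (2), because reversing both creates a cycle.

A path with $j$ vertices therefore costs at least $\lfloor(j-1)/2\rfloor=(j-1)-\lfloor j/2\rfloor$. Summing, and using Example 3,
$$\operatorname{cost}(a)\ge\binom k2-\sum_i\Big\lfloor\frac{j_i}2\Big\rfloor\ge\binom k2-\Big\lfloor\frac k2\Big\rfloor=f^\star.\tag{7}$$

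Since $K\neq\emptyset$, there is an incomparable pair $p=\{u,w\}$. If neither member lies on a path, the second inequality in (7) has slack at least $1$. Otherwise, say $u$ has a reversible partner $v$. Then $v$ is also incomparable with $w$. Adding only $w\prec u$ (if $u\prec v$) or only $u\prec w$ (if $v\prec u$) violates transitivity. By (2) we get $c_p\ge2$, so the first inequality in (7) has slack at least $1$. ∎

**Proof of Theorem 2.** Under each hypothesis, Lemma 3 gives $\lambda(\omega,K)>f^\star$ whenever $K\ne\emptyset$ and $\omega^K$ is rational. By Theorem 1 and the first claim of Lemma 3, each type $(\omega,\emptyset)$ with $\omega$ favoured contributes $\Theta(n^{-f^\star/4}(\log n)^{d^\star})$ to $\Pr[\mathsf{IR}]$. Every other type contributes a smaller order. This proves the first claim.

Within a type $(\omega,\emptyset)$ ties are negligible, and without ties the collective opinion is $\omega$. This proves the second claim and the lower bound in the third.

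A profile with collective opinion $\omega$ has type $(\omega,K)$ for some $K$. If $f(\omega)=f^\star$ or $f(\omega)<6$, Lemma 3 gives $\lambda(\omega,K)>f(\omega)$ for all feasible $K\ne\emptyset$. So the term $K=\emptyset$ dominates, which gives the upper bound in the third claim. ∎

**Proof of Theorem 3.**

*Claim 1.* An opinion all of whose completions are models is rational. So a profile with an irrational collective opinion has a type $(\omega,K)$ with $f(\omega)=\infty$. If $\omega^K$ is irrational, this type contributes an exponentially small probability. Otherwise $K\ne\emptyset$, and Lemma 3 gives either $\lambda(\omega,K)>6$, or $\lambda(\omega,K)=6$ and $\delta(\omega,K)=0$. In both cases Theorem 1 gives $O(n^{-3/2})$.

*Claim 2.* Every $\omega$ has $f(\omega)\ge6$, and every model has $d(\omega)=0$. Lemma 3 and Theorem 1 therefore give $\Pr[\mathsf{IR}]=O(n^{-3/2})$.

By Lemma 1, two given issues are both void with probability $\Theta(n^{-3/2})$. In that event every voter is rational. This gives the matching lower bound and the statement about void issues.

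For inconsistency, fix a non-model $\omega$ and three issues. On each of the three, require
$$\sqrt n/20\le n_{p,1-\omega(p)}<n_{p,\omega(p)}\le\sqrt n/10 .$$
For each of them this allows $\Theta(n)$ tallies of probability $\Theta(n^{-3/2})$ each. On every other issue, require $n_{p,\ast}=0$ and $n_{p,\omega(p)}>n/2$. This allows $\Theta(n)$ tallies of probability $\Omega(1/n)$ each. All requirements hold together with probability $\Omega(n^{-3/2})$, and they make $\omega$ the collective opinion.

Given such a tally, the expected number of voters with a definite opinion on at least two of the three issues is at most $3(\sqrt n/5)^2/n=3/25$. If there is no such voter, everybody abstains on at least two issues and $\mathsf{IR}$ holds. Dividing by $\Pr[\mathsf{IR}]$ completes the proof. ∎

**Proof of Theorem 4.** Put $\theta=\varepsilon(n-1)/(1-2\varepsilon)$ and $\ell=\ln(1/\varepsilon)\ge1$. Then
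$$n\varepsilon/2\le\theta\le2n\varepsilon,\qquad|\theta\ell-\beta|\le C(1+n\varepsilon).\tag{8}$$

*The stationary law* (cf. [14]). Fix a reference opinion $\omega\in\{0,1\}^{\mathbf P}$. For $y\in(0,1)^{\mathbf P}$, let $\mathbb P_y$ be the law on complete opinion profiles in which each voter disagrees with $\omega$ on $p$ with probability $y_p$, all independently. Let $\nu$ be the mixture of these laws with the $y_p$ independent and $\mathrm{Beta}(\theta,\theta)$-distributed. By symmetry, $\nu$ does not depend on $\omega$.

Under $\nu$, given the other voters, the values of voter $i$ are independent. If $h$ of the others hold $v$ on $p$, she holds $v$ with probability
$$\frac{\theta+h}{2\theta+n-1}=\varepsilon+(1-2\varepsilon)\frac h{n-1}.$$
This is exactly the probability that she reads $v$ in Definition 4. So for distinct $\mathbf O,\mathbf O'\in\mathcal M^N$ differing only at $i$, the product of $\nu(\mathbf O)$ and the transition probability to $\mathbf O'$ equals $\nu(\mathbf O)\nu(\mathbf O')/(n\,\nu(\mathbf O_{-i}))$. This is symmetric in $\mathbf O$ and $\mathbf O'$, so $\pi=\nu(\,\cdot\mid\mathcal M^N)$. Equivalently, $\pi(E)=W(E)/W(\mathcal M^N)$, where
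$$W(E)=\theta^m\int_{(0,1)^{\mathbf P}}\prod_p\big(y_p(1-y_p)\big)^{\theta-1}\,\mathbb P_y[E\cap\mathcal M^N]\,dy .$$

*Lower bound.* Let $\omega$ be a model with optimal certificate $b$. Restrict the integral to $y_p\le\varepsilon^{b_p}/(8m)$. By Definition 1, a voter then holds any given non-model with probability at most $\varepsilon$. Hence
$$\mathbb P_y[\mathcal M^N]\ge(1-2^m\varepsilon)^n\ge e^{-C\theta}.$$
Given $\mathcal M^N$, a voter disagrees with $\omega$ on $p$ with probability at most $2y_p\le1/(4m)$. By Markov's inequality and a union bound, the majority opinion equals $\omega$ with conditional probability at least $1/2$. Also $(1-y_p)^{\theta-1}\ge2^{-\theta}$ and $\theta\int_0^ut^{\theta-1}dt=u^\theta$. Therefore
$$W(E_\omega)\ge W(\text{majority}=\omega)\ge e^{-C(1+\theta)}\varepsilon^{\theta f(\omega)}.\tag{9}$$

*Upper bound.* Let $\omega$ be arbitrary. If some $y_p>15/16$, then $\mathbb P_y[E_\omega]\le2^n16^{-n/2}=2^{-n}$. Splitting the integral at $1/2$ shows that $\theta\int_0^1(t(1-t))^{\theta-1}dt\le4$. So this region contributes at most $4^m2^{-n}$ to $W(E_\omega)$.

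In the remaining region, $1-y_p\ge1/16$ and $(1-y_p)^{\theta-1}\le16$ for all $p$. Put $\kappa=16^{-m}$. If $\omega\notin\mathcal M$, then $\mathbb P_y[\mathcal M^N]\le e^{-\kappa n}$ there, and so
$$W(E_\omega)\le Ce^{-\kappa n}.\tag{10}$$
We also note that $n\ge\theta/(2\varepsilon)$ and that $m\ell-\kappa/(2\varepsilon)$ is bounded above. Hence
$$2^{-n}\le e^{-\kappa n}\le e^{C\theta}\varepsilon^{\theta m}.\tag{11}$$

For $\omega\in\mathcal M$ we claim that
$$W(E_\omega)\le e^{C(1+\theta)}(1+\theta\ell)^m\,\varepsilon^{\theta f(\omega)}.\tag{12}$$
If $\gamma$ is a tautology, this follows from $W\le4^m$. Otherwise $1\le f(\omega)\le m$. Let $\rho\in(0,1)$ be the maximum, over non-models $z$, of $\prod_{p:\,z(p)\ne\omega(p)}y_p$. In the remaining region, $\mathbb P_y[\mathcal M^N]\le e^{-\kappa n\rho}$. The numbers $\ln y_p/\ln\rho$ form a fractional certificate for $\omega$, so
$$\prod_py_p\le\rho^{f(\omega)}.$$
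Put $\eta=\theta/(1+\theta\ell)$ and $s=f(\omega)(\theta-\eta)$. Then $\eta\ell\le1$ and $0<s\le m\theta$. Maximizing over $\rho$ gives
$$\prod_py_p^{\theta-\eta}\;e^{-\kappa n\rho}\le\rho^se^{-\kappa n\rho}\le\Big(\frac s{\kappa n}\Big)^s\le\Big(\frac{2m\varepsilon}\kappa\Big)^s\le e^{C(1+\theta)}\varepsilon^{\theta f(\omega)}.$$
The other factors contribute at most $16^m\theta^m\int\prod_py_p^{\eta-1}dy=16^m(1+\theta\ell)^m$. Together with (11), this proves (12).

*Conclusion.* The events $E_\omega$ cover $\mathcal M^N$. So (9)–(12) give
$$\big|\ln W(\mathcal M^N)+\theta\ell f^\star\big|\le C\big(1+\theta+\ln(1+\theta\ell)\big).$$
Dividing (9) and (12) by $W(\mathcal M^N)$ and using (8) proves the first claim. Dividing (10) by $W(\mathcal M^N)$ proves the second. ∎
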